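\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{The Optimal Slack Factor of Sequential Robust Tests\\ with respect to the Hellinger Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given two model distributions and i.i.d.\ samples from a third, a robust test must name the closer model, under the promise that it is closer by a slack factor $\gamma$. For the squared Hellinger distance, Modak, Balakrishnan and Suresh proved that tests with a fixed sample size need $\gamma\ge 2+\sqrt2\approx3.414$. We show that sequential tests, which have to stop only when the promise holds, go below this bound, and we determine exactly how far. Their optimal slack factor is $\tau^2\approx3.383$, where $\tau$ is the tribonacci constant. It is about $2.349$ for models with disjoint supports, such as the pair used in the fixed-sample lower bound. For the symmetric chi-squared and total variation distances it is $3$ and $1+\sqrt2$. The error probability is controlled uniformly over both hypotheses, while the expected sample size is finite but depends on the sampled distribution. Finally, if the test may keep sampling and retract its verdict $k$ times, the optimal factor for the squared Hellinger distance is $1+(\pi/4+\ln2)/k+O(k^{-2})$.
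\end{abstract}

\section{Introduction}
In simple hypothesis testing, i.i.d.\ samples $X_1,X_2,\ldots$ come from a distribution $p$ that equals one of two known distributions $p_0$ and $p_1$, and we must say which. The number of samples can be fixed in advance. It can also be chosen while looking at the data, as in Wald's sequential probability ratio test~\cite{wald}. Both kinds of test solve the problem, and the second saves samples. This paper is about a robust version of the problem in which sequential tests succeed where no fixed sample size does.

\subsection{Robustness to misspecified models}
Huber~\cite{huber} allowed $p$ to lie in a prescribed neighborhood of $p_0$ or $p_1$. If no neighborhood is prescribed, we can ask for the model that is closer to $p$ in a distance $d$. For a slack factor $\gamma>1$, the hypotheses become
\begin{equation}\label{eq:hyp}
H_0:\ \gamma\, d(p,p_0)\le d(p,p_1),\qquad\qquad H_1:\ \gamma\, d(p,p_1)\le d(p,p_0).
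\end{equation}
Let $\gamma^*$ be the infimum of the factors at which every pair can be tested with a number of samples that does not depend on $p$.

For total variation (TV), $\gamma^*=3$. The upper bound comes from the Scheff\'e test~\cite{dl}. The lower bound is due to Bousquet, Kane and Moran~\cite{bkm}, with a correction by Aamand et al.~\cite{aacs}. For the squared Hellinger distance $H^2$, robust tests were given by Baraud~\cite{baraud} and Suresh~\cite{suresh}, and Baraud's test shows that $\gamma^*\le3+2\sqrt2$. Modak, Balakrishnan and Suresh~\cite{mbs} proved that $\gamma^*\ge2+\sqrt2$, and that this value is tight for models with disjoint supports. They also gave bounds for the symmetric $\chi^2$ distance.

\subsection{Sequential tests}
The lower bound of~\cite{mbs} uses members of $H_0$ and of $H_1$ that look uniform on $[0,1]$ for a long time. But the uniform distribution is equidistant from their two models, and their formulation promises that one of the hypotheses holds. A test whose data look uniform therefore knows that it should keep sampling. We ask how much this is worth.

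General conditions for distinguishing two sets of distributions sequentially go back to Hoeffding and Wolfowitz~\cite{hw}. More recent criteria are given in~\cite{gk,boeken,rr,ramdas}, and Saha and Ramdas~\cite{sr} study sequential tests of a TV ball of known radius. Tests that may revise their verdict finitely often are studied by Dembo and Peres~\cite{dp}, and the idea of bounding the number of revisions is due to Putnam~\cite{putnam}. From this literature we take the principle that a sequential test is defeated when a member of one hypothesis can be imitated by members of the other. To our knowledge, the slack factors at which this happens in~\eqref{eq:hyp} have not been determined in the literature.

\subsection{Our work}
Let $\tau=1.8392\ldots$ be the real root of $\tau^3=\tau^2+\tau+1$. Our main result is that the optimal slack factor of sequential tests for $H^2$ is exactly $\tau^2$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). This is less than $2+\sqrt2$. The matching lower bound needs a new pair of models, because the pair in~\cite{mbs} can be tested sequentially at every factor above $2.349$ (Theorem~\ref{thm:disjoint}). We also find the exact sequential factors for the other two distances considered in~\cite{mbs}, and we determine how fast the Hellinger and TV factors tend to $1$ when retractions are allowed.

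\begin{center}
\begin{tabular}{llll}
\toprule
Distance & Fixed sample size (earlier work) & Sequential & $k$ retractions\\
\midrule
$H^2$ & in $[2+\sqrt2,\ 3+2\sqrt2]$ & $\tau^2\approx3.383$ & $1+(\frac\pi4+\ln2)/k+O(k^{-2})$\\
$H^2$, disjoint supports & $2+\sqrt2\approx 3.414$ & $\approx2.349$ & \\
symmetric $\chi^2$ & in $[3,\ 6+4\sqrt2]$ & $3$ & \\
$TV$ & $3$ & $1+\sqrt2$ & root of $\gamma^{k+1}(\gamma-1)=\gamma+1$\\
\bottomrule
\end{tabular}
\end{center}

Our sequential tests may run forever when the promise fails, and their expected sample size is not bounded uniformly over the hypotheses. For $H^2$, both features are unavoidable below $2+\sqrt2$ (Proposition~\ref{prop:price}).

\subsection{Notation and Convention}
The domain $\mathcal X$ is a measurable space with a countably generated $\sigma$-algebra, such as a countable set or a Borel subset of a Euclidean space. We write $d(p,q)=\int\phi(p,q)$, with densities taken with respect to any dominating measure. The distances $H^2$, $\chi^2$ and $TV$ correspond to
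\[
\phi(s,t)=\tfrac12(\sqrt s-\sqrt t)^2,\qquad \phi(s,t)=\frac{(s-t)^2}{s+t},\qquad \phi(s,t)=\tfrac12|s-t|,
\]
with $\phi(0,0)=0$, and $d$ always denotes one of these three. Each $\phi$ is continuous, convex and homogeneous of degree one. In each case $\rho:=\sqrt d$ is a metric. For $\chi^2$, this known fact follows from $\phi(s,t)=2\int_0^\infty(se^{-su}-te^{-tu})^2du$. We use the standard bounds $d\le2TV$, $TV^2\le2H^2$, $\chi^2\le4H^2$ and $2H^2\le KL$, where $KL$ is the Kullback--Leibler divergence.

Fix a sequence of sets that generates the $\sigma$-algebra, and let $\Pi_n$ be the partition generated by the first $n$ of them, so that $|\Pi_n|\le2^n$. Put $d_n(p,q)=\sum_{C\in\Pi_n}\phi(p(C),q(C))$ and $\rho_n=\sqrt{d_n}$. By Jensen's inequality and martingale convergence under $(p+q)/2$, the sequence $d_n(p,q)$ increases to $d(p,q)$. Finally, $W_M$ denotes a random variable that equals $M$ with probability $1/M$ and $0$ otherwise, independently of everything else.

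\section{Problem Setup}
Fix a model class $\{p_0,p_1\}$ with $p_0\ne p_1$. After each sample, a test may announce a verdict, $0$ or $1$, based on the samples so far and on its internal randomness. A \emph{retraction} is an announcement that differs from the previous one. Given $k\ge0$, the test \emph{succeeds} on a target $p\in H_i$ if it makes at least one announcement, retracts at most $k$ times, and has final verdict $i$. Its \emph{error} is the supremum, over $p\in H_0\cup H_1$, of the probability that it does not succeed.

The class is \emph{$\gamma$-robustly testable with $k$ retractions} if for every $\delta\in(0,1)$ some test has error at most $\delta$. Let $\gamma_k^*(d)$ be the infimum of the $\gamma>1$ for which this holds for every class on every domain. When $k=0$, we let the test stop at the time $T$ of its first announcement. This is an ordinary sequential test, so $\gamma_0^*(d)$ is the optimal sequential slack factor.

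All our bounds pass through one finite object. A \emph{chain} of length $N$ consists of a finite probability space, a filtration $\cF_1\subseteq\dots\subseteq\cF_N$, a nonnegative martingale $Z_1,\dots,Z_N$, and two nonnegative $\cF_1$-measurable variables $Q_0,Q_1$. Its distances are
\[
x_j=\E\,\phi(Z_j,Q_0),\qquad y_j=\E\,\phi(Z_j,Q_1).
\]
Both are nondecreasing in $j$, by Jensen's inequality. The chain is \emph{$\gamma$-alternating} if
\[
\gamma x_j<y_j\ \text{ for odd } j,\qquad \gamma y_j<x_j\ \text{ for even } j.
\]
It is \emph{normalized} if $\E Z_1=\E Q_0=\E Q_1=1$. One should think of $Q_0,Q_1$ as the model densities and of $Z_j$ as the target density seen at the $j$th resolution. In an alternating chain, each gain in resolution reverses the answer.

\section{Upper Bound on $\gamma_0^*$}
A histogram underestimates both distances, and no finite sample tells us by how much. Can a test nevertheless trust the first histogram that clearly favors one model? It can, provided that the bins resolve the two models and the margin exceeds $\tau^2$.

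\begin{theorem}\label{thm:upper}
Let $d=H^2$ and $\gamma>\tau^2$. For every class $\{p_0,p_1\}$ and every $\delta\in(0,1)$, there is a sequential test with error at most $\delta$. For every $p\in H_0\cup H_1$, its stopping time satisfies
\begin{equation}\label{eq:time}
\E_p[T]\le C_\gamma\,\frac{B+\ln(1/\delta)}{H^2(p_0,p_1)},
\end{equation}
where $C_\gamma$ depends only on $\gamma$, and $B<\infty$ depends on $p,p_0,p_1,\gamma$ but not on $\delta$.
\end{theorem}

We first bound the effect of a gain in resolution.

\begin{lemma}\label{lem:hel}
For $d=H^2$, every chain of length $2$ satisfies $x_2\le y_2+(\sqrt{x_1}+\sqrt{y_2})^2$.
\end{lemma}
\begin{proof}
For a chain of any length, put $a=\sqrt{Q_0}$, $b=\sqrt{Q_1}$ and $s_j=\E[\sqrt{Z_j}\mid\cF_1]$. By Jensen's inequality, $\sqrt{Z_1}=s_1\ge s_2\ge\dots\ge0$. Since $\E[Z_j\mid\cF_1]=s_1^2$,
\begin{equation}\label{eq:xy}
2x_j=\E[s_1^2+a^2-2as_j],\qquad 2y_j=\E[s_1^2+b^2-2bs_j].
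\end{equation}
Let $v=\E[s_1^2-s_2^2]$, and let $\|\cdot\|$ be the $L^2$ norm. Then $2x_2=v+\|s_2-a\|^2$ and $2y_2=v+\|s_2-b\|^2\ge v$. As $(s_1-s_2)^2\le s_1^2-s_2^2$, we have
\[
\|s_2-a\|\le\|s_1-a\|+\|s_1-s_2\|\le\sqrt{2x_1}+\sqrt v .
\]
Using $v\le2y_2$ twice gives the claim.
\end{proof}

The next lemma constructs the test. It applies to all three distances.

\begin{lemma}\label{lem:test}
Let $c>1$, and suppose that there is no $c^2$-alternating chain of length $k+2$. Then for every $\gamma>c^2$, every class is $\gamma$-robustly testable with $k$ retractions. The time $T$ of the first announcement has finite mean under each $p\in H_0\cup H_1$.
\end{lemma}
\begin{proof}
Put $r=\rho(p_0,p_1)$, $\epsilon=(1-c/\sqrt\gamma)/(14c)$ and $\mu=(p_0+p_1)/2$. By martingale convergence in $L^1(\mu)$, we can choose $n_0$ so that the distributions
\[
p_i'=\sum_{C\in\Pi_{n_0}:\ \mu(C)>0}p_i(C)\,\mu(\cdot\mid C)
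\]
satisfy $\rho(p_i,p_i')\le\epsilon r$ for $i=0,1$.

\emph{The test.} Let $t$ be $\epsilon^2r^2$, $\epsilon^2r^2/4$ or $\epsilon^4r^4/2$ for $H^2$, $\chi^2$ or $TV$ respectively, so that $H^2\le t$ implies $\rho\le\epsilon r$. Stage $n\ge n_0$ takes place after
\[
m_n=\left\lceil\big(2^{n+1}+\ln(1/\delta)\big)/t\right\rceil
\]
samples. With $\hat p$ their empirical distribution, the test announces $i$ if
\begin{equation}\label{eq:rule}
c\,\big(\rho_n(\hat p,p_i)+2\epsilon r\big)<\rho_n(\hat p,p_{1-i})-2\epsilon r .
\end{equation}
At most one $i$ qualifies. Call stage $n$ \emph{accurate} if $\rho_n(\hat p,p)\le\epsilon r$. Agrawal~\cite[Theorem I.3]{agrawal} proved that the empirical distribution of $m$ samples on $\ell$ symbols satisfies $\E\exp(s\,KL(\hat p\|p))\le(1-s/m)^{-(\ell-1)}$ for $0\le s<m$. Taking $s=m_n/2$ and using Markov's inequality, we find that stage $n$ is inaccurate with probability at most
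\[
2^{2^n}e^{-m_nt}\le\delta e^{-2^n}.
\]
Thus, for every $p$, all stages are accurate with probability at least $1-\delta$.

\emph{There are at most $k$ retractions.} Suppose that all stages are accurate. By the triangle inequality, an announcement of $i$ at stage $n$ implies
\begin{equation}\label{eq:coarse}
c^2\,d_n(p,p_i')<d_n(p,p_{1-i}').
\end{equation}
If there were $k+1$ retractions, there would be stages $n_0\le n_1<\dots<n_{k+2}$ with alternating verdicts. By symmetry, assume that the first is $0$. Give the cells of $\Pi_{n_{k+2}}$ a strictly positive probability distribution $\nu$, and let $\cF_j$ be generated by $\Pi_{n_j}$. Set $Z_j=p(C)/\nu(C)$ on $C\in\Pi_{n_j}$ and $Q_i=p_i(C)/\nu(C)$ on $C\in\Pi_{n_0}$. This is a normalized chain. As $\nu$ tends to $\mu$ on these cells, homogeneity and continuity of $\phi$ give $x_j\to d_{n_j}(p,p_0')$ and $y_j\to d_{n_j}(p,p_1')$. Here we use that $Q_0=Q_1=0$ on the $\mu$-null cells of $\Pi_{n_0}$. By~\eqref{eq:coarse}, the chain is $c^2$-alternating for some $\nu$, a contradiction.

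\emph{The final verdict is correct.} By symmetry, let $p\in H_0$. Then $\rho(p,p_1)\ge r/2$, so
\[
\rho(p,p_1)-c\,\rho(p,p_0)\ge(1-c/\sqrt\gamma)\,r/2=7c\epsilon r>(3c+4)\epsilon r .
\]
Let $n(p)$ be the first $n\ge n_0$ with $\rho_n(p,p_1)\ge\rho(p,p_1)-\epsilon r$. Consider~\eqref{eq:rule} with $i=0$ at an accurate stage $n\ge n(p)$. Its left side is at most $c\rho(p,p_0)+3c\epsilon r$, and its right side is at least $\rho(p,p_1)-4\epsilon r$. Every such stage therefore announces $0$, and the error is at most $\delta$.

This also shows that $\PP_p(T>m_n)\le e^{-2^n}$ for $n\ge n(p)$. Since $m_{n+1}\le2m_n$,
\begin{equation}\label{eq:mean}
\E_p[T]\le m_{n(p)}\Big(1+\sum_{n\ge n(p)}2^{n-n(p)}e^{-2^n}\Big)\le2m_{n(p)},
\end{equation}
which is finite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The constant $\tau$ enters through the identity
\begin{equation}\label{eq:trib}
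c^2-1-\Big(1+\frac1c\Big)^2=\frac{(c+1)(c^3-c^2-c-1)}{c^2}.
\end{equation}
If a chain has $\tau^2x_1<y_1$, then $x_1<y_2/\tau^2$, and Lemma~\ref{lem:hel} gives $x_2\le(1+(1+1/\tau)^2)\,y_2=\tau^2y_2$. So no chain of length $2$ is $\tau^2$-alternating. Apply Lemma~\ref{lem:test} with $c=\tau$ and $k=0$. The bound~\eqref{eq:mean} gives~\eqref{eq:time} with $C_\gamma=4/\epsilon^2$ and $B=2^{n(p)+1}$.
\end{proof}

\section{Lower Bound on $\gamma_0^*$}
\begin{theorem}\label{thm:lower}
Let $d=H^2$ and $1<\gamma<\tau^2$. There is a pair of step densities on $[0,1)$ for which every sequential test, randomized or not, has error at least $1/2$. Consequently $\gamma_0^*(H^2)=\tau^2$.
\end{theorem}

As in~\cite{bkm,mbs}, we hide a perturbation in bins so small that two samples rarely share one. Here, however, the distribution being imitated must itself satisfy the promise. The argument has three steps.
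\begin{enumerate}
\item We run the test on a fixed target in $H_0$ and find a time $m$ by which it has probably announced $0$.
\item We perturb that target at a scale that $m$ samples cannot detect.
\item We choose the models so that the perturbation moves the target into $H_1$.
\end{enumerate}
We carry out the first two steps for all three distances and every $k$.

Every $\gamma$-alternating chain can be normalized. Add a fair coin to $\cF_1$. On heads, replace $(Z_j,Q_i)$ by $(\epsilon Z_j,\epsilon Q_i)$, and on tails by $(2-\epsilon Z_j,2-\epsilon Q_i)$. For small $\epsilon>0$, this is a normalized chain. Its distances are $\epsilon(x_j,y_j)$ for $TV$, and $\frac\epsilon2(x_j,y_j)+O(\epsilon^2)$ for $H^2$ and $\chi^2$. So it is still $\gamma$-alternating when $\epsilon$ is small enough.

Now fix a normalized chain, and discard atoms of probability zero. A \emph{level-$j$ labelling} is a step function $L_j$ from $[0,1)$ to the atoms of $\cF_j$ under which each atom $C$ occupies total length $\PP(C)$. We say that $L'$ \emph{refines} $L$ if $L'(u)\subseteq L(u)$ for all $u$. Fix a level-$1$ labelling $L_1$, and define the models by $p_i=Q_i\circ L_1$. If $L_j$ refines $L_1$, then $Z_j\circ L_j$ is a density whose distances from $p_0$ and $p_1$ are exactly $x_j$ and $y_j$.

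\begin{lemma}\label{lem:hide}
Let $L_j$ be a level-$j$ labelling with $j<N$, and let $\epsilon>0$. Let $E$ be an event determined by the first $m$ samples and the internal randomness of the test. There is a level-$(j+1)$ labelling $L_{j+1}$ refining $L_j$ such that the densities $p=Z_j\circ L_j$ and $p'=Z_{j+1}\circ L_{j+1}$ satisfy $\PP_{p'}(E)\ge\PP_p(E)-\epsilon$.
\end{lemma}
\begin{proof}
Cut $[0,1)$ into finitely many intervals (bins) of length at most $w$, on each of which $L_j$ is constant. View a bin labelled $C$ as a circle. Divide it into arcs of relative lengths $\PP(C'\mid C)$, labelled by the atoms $C'\subseteq C$ of $\cF_{j+1}$. Rotate the circles by independent uniform angles. Every outcome is a level-$(j+1)$ labelling that refines $L_j$.

By the martingale property, the random density $p'$ has $\E[p'(u)]=p(u)$ for each $u$. By independence, $\E\prod_lp'(u_l)=\prod_lp(u_l)$ whenever $u_1,\dots,u_m$ lie in distinct bins. Hence
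\[
\E\,\PP_{p'}(E)\ge\PP_p\big(E\cap\{X_1,\dots,X_m\text{ lie in distinct bins}\}\big)\ge\PP_p(E)-\binom m2w\max_up(u).
\]
Take $w$ small, and choose an outcome at least as good as the average.
\end{proof}

\begin{lemma}\label{lem:lower}
If there is a $\gamma$-alternating chain of length $k+2$, then there is a pair of step densities on $[0,1)$ for which every test with $k$ retractions has error at least $1/(k+2)$ at slack factor $\gamma$.
\end{lemma}
\begin{proof}
Normalize the chain if necessary, and define $p_0,p_1$ as above. Consider a test with error $\delta$, and fix $\epsilon>0$. Let $i_j$ be $0$ for odd $j$ and $1$ for even $j$. We construct successive refinements $L_j$, with densities $p^{(j)}=Z_j\circ L_j\in H_{i_j}$, and times $m_1<\dots<m_{k+1}$. Let $E_j$ be the event that, for each $l\le j$, the latest verdict at time $m_l$ is $i_l$. Let $E_0$ be the sure event. We maintain the bound
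\[
\PP_{p^{(j)}}(E_{j-1})\ge1-(j-1)(\delta+2\epsilon),
\]
which is trivial for $j=1$. Under $p^{(j)}$, the latest verdict is eventually always $i_j$ with probability at least $1-\delta$. So for $m_j$ large enough, $\PP_{p^{(j)}}(E_j)\ge\PP_{p^{(j)}}(E_{j-1})-\delta-\epsilon$. Lemma~\ref{lem:hide}, applied to $E_j$, gives $L_{j+1}$ and the bound for $j+1$.

On $E_{k+1}$, the test has retracted at least $k$ times by time $m_{k+1}$ and holds a verdict that is wrong for $p^{(k+2)}$. It cannot then succeed on that target. Therefore $\delta\ge1-(k+1)(\delta+2\epsilon)$. Let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $c=\sqrt\gamma<\tau$. By~\eqref{eq:trib}, there is an $a>1$ with $\sqrt{c^2-1}<a<1+1/c$. Take
\[
Q_0=a^2,\qquad Q_1=0,\qquad Z_1=1,\qquad Z_2=W_M .
\]
Then $2y_1=2y_2=1$ and $2x_1=(a-1)^2<1/\gamma$. Also $2x_2=1+a^2-2a/\sqrt M>\gamma$ for large $M$. The chain is $\gamma$-alternating, and Lemma~\ref{lem:lower} applies with $k=0$.
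\end{proof}

After normalization, this example has a simple meaning. There is a rare event that $p_1$ declares impossible and whose probability $p_0$ overstates by the factor $a^2$. If the target is spread over the event as $p_0$ predicts, then $H_0$ holds. If it is concentrated on a small unknown part of the event, then $H_1$ holds.

\subsection{What happens on disjoint supports?}
The models in the lower bound of~\cite{mbs} are the uniform distributions on the two halves of $[0,1)$. Call this class $\mathcal U$. Let $\sigma\approx2.3486$ be the unique solution in $(1,\infty)$ of
\[
(1-\sigma^{-1})^2+(1-\sigma^{-2})^2=1 .
\]

\begin{theorem}\label{thm:disjoint}
Let $d=H^2$. If $\gamma>\sigma$, every class with $p_0\perp p_1$ is $\gamma$-robustly testable by a sequential test. If $1<\gamma<\sigma$, the class $\mathcal U$ is not.
\end{theorem}
\begin{proof}
Choose the generating sets so that $\Pi_1$ separates $p_0$ from $p_1$. The chains in the proof of Lemma~\ref{lem:test} are then normalized and have $Q_0Q_1=0$, so it suffices to exclude such chains. For them, $\sqrt{Q_0}$ and $\sqrt{Q_1}$ are orthonormal, and Bessel's inequality gives $(1-x_1)^2+(1-y_1)^2\le1$. A $\sigma$-alternating chain would have $y_1\le y_2<x_2/\sigma\le\sigma^{-1}$ and $x_1<\sigma^{-2}$. This contradicts the definition of $\sigma$.

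Conversely, let $\cF_1$ have two equally likely atoms, on which $(Q_0,Q_1,Z_1)$ equals
\[
\big(2,\,0,\,2(1-\sigma^{-2})^2\big)\quad\text{and}\quad\big(0,\,2,\,2(1-\sigma^{-1})^2\big).
\]
Let $Z_2=Z_1W_M$ on the first atom and $Z_2=Z_1$ on the second. This chain is normalized, with $x_1=\sigma^{-2}$, $y_1=y_2=\sigma^{-1}$, and $x_2\to1$ as $M\to\infty$. For $\gamma<\sigma$ it is $\gamma$-alternating once $M$ is large, and the proof of Lemma~\ref{lem:lower} applies to $\mathcal U$.
\end{proof}

The construction of~\cite{mbs} still says something about sequential tests: it shows what they must give up.

\begin{proposition}\label{prop:price}
Let $d=H^2$ and $1<\gamma<2+\sqrt2$. A sequential test for $\mathcal U$ with error $\delta<1/2$ stops with probability at most $2\delta$ when the target is uniform on $[0,1)$. Moreover, $\sup_{p\in H_0}\E_p[T]=\infty$.
\end{proposition}
\begin{proof}
Keep $Q_0,Q_1$ as above and take $Z_1=1$. Let $Z_2=1$ on the first atom and $Z_2=W_M$ on the second. Then $x_2=1-1/\sqrt2$ and $y_2\to1$, so for large $M$ every density $Z_2\circ L_2$ is in $H_0$. Apply Lemma~\ref{lem:hide} to the event that the test stops by time $m$ with verdict $1$. Under the uniform target, this event has probability at most $\delta$, for every $m$. By symmetry the same is true for verdict $0$, which proves the first claim. Applying Lemma~\ref{lem:hide} to $\{T>m\}$ now gives $\sup_{p\in H_0}\PP_p(T>m)\ge1-2\delta$ for every $m$.
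\end{proof}

\section{Testing with respect to the Symmetric $\chi^2$ and TV Distances}
\subsection{Symmetric $\chi^2$ distance}
The value $3$, proved in~\cite{mbs} as a lower bound for fixed sample sizes, turns out to be the exact answer for sequential tests.

\begin{theorem}\label{thm:chi}
$\gamma_0^*(\chi^2)=3$.
\end{theorem}
\begin{proof}
The chain $Q_0=2$, $Q_1=0$, $Z_1=1$, $Z_2=W_M$ has $x_1=1/3$, $y_1=y_2=1$ and $x_2\to3$. Lemma~\ref{lem:lower} gives $\gamma_0^*\ge3$.

For the upper bound, we show that for all $a,b\ge0$ and every finitely supported $Z\ge0$ with mean $z$,
\begin{equation}\label{eq:chi}
5\,\E\phi(Z,a)-15\,\E\phi(Z,b)\le9\,\phi(z,a)-3\,\phi(z,b).
\end{equation}
Applied on each atom of $\cF_1$, this gives $5(x_2-3y_2)\le3(3x_1-y_1)$. Then no chain of length $2$ is $3$-alternating, and Lemma~\ref{lem:test} finishes the proof.

By continuity, assume that $a,b>0$. Write $h(z,a)=za/(z+a)$, so that $\phi(z,a)=z+a-4h(z,a)$. Put $G(u)=3h(u,b)-h(u,a)$. Since $4z+a-9h(z,a)=(2z-a)^2/(z+a)$, inequality~\eqref{eq:chi} is equivalent to
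\begin{equation}\label{eq:chi2}
5\,\E G(Z)\le\frac{(2z-a)^2}{z+a}+3b+3h(z,b).
\end{equation}
Let $\alpha=a/(z+a)$ and $\beta=b/(z+b)$. There are three cases.

\emph{Case 1: $\beta\ge3/4$.} By concavity, $\E G(Z)\le3\E h(Z,b)\le3h(z,b)$. As $h(z,b)=(1-\beta)b\le b/4$, we obtain~\eqref{eq:chi2}.

\emph{Case 2: $\beta<3/4$ and $\alpha\le\sqrt3\beta$.} We have $\alpha(1-\alpha)\le3\beta(1-\beta)$. Indeed, the right side is at least $9/16$ if $\beta\ge1/4$, and at least $9\beta/4\ge\alpha$ otherwise. This inequality can be written as $\alpha^2b\le3\beta^2a$. Together with $\alpha^2\le3\beta^2$, it gives $\alpha^2/(Z+a)\le3\beta^2/(Z+b)$. Expanding $\phi(Z,a)=Z-3a+4a^2/(Z+a)$ around $z$ gives the identity
\[
\E\phi(Z,a)=\phi(z,a)+4\alpha^2\,\E\frac{(Z-z)^2}{Z+a},
\]
and likewise for $b$. Hence the left side of~\eqref{eq:chi} is at most $5\phi(z,a)-15\phi(z,b)$, which is at most the right side.

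\emph{Case 3: $\alpha>\sqrt3\beta$.} Then $a>b$, and the function $f(u)=\frac{a(u+b)}{b(u+a)}$ is increasing, with $f(0)=1$ and $f(z)=\alpha/\beta>\sqrt3$. Since $G'(u)=\frac{b^2}{(u+b)^2}(3-f(u)^2)$, the maximum of $G$ on $[0,\infty)$ is at the point $u^*\in(0,z)$ where $f(u^*)=\sqrt3$. Put $h^*=h(u^*,b)\le h(z,b)$. Then $h(u^*,a)=\sqrt3h^*$ and $G(u^*)=(3-\sqrt3)h^*$. As $5(3-\sqrt3)-3<7/2$, inequality~\eqref{eq:chi2} follows once we show that
\[
\tfrac72h^*\le3b+\frac{(2z-a)^2}{z+a}.
\]
If $z\le6b$, then $h^*\le6b/7$, which suffices. If $a\ge2b$, then
\[
\frac{1-1/\sqrt3}{h^*}=\frac1{h(u^*,b)}-\frac1{h(u^*,a)}=\frac1b-\frac1a\ge\frac1{2b},
\]
so again $h^*\le2(1-1/\sqrt3)b<6b/7$. Otherwise $a<2b<z/3$. Then $(2z-a)^2/(z+a)\ge z>6b$, while $h^*\le b$.
\end{proof}

Fixed-sample tests cannot reach this value. Repeat the proof of Proposition~\ref{prop:price} with $(Q_0,Q_1)$ equal to $(\sqrt2,0)$ and $(0,\sqrt2)$ on the two atoms, normalizing the chain and its mirror image with the same $\epsilon$. Before normalization, $y_2/x_2$ tends to $(2+\sqrt2)/(1+(\sqrt2-1)^3)>3.18$. So at slack factor $3.18$, a test for this pair with error below $1/2$ cannot stop almost surely on every target.

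\subsection{Total variation distance}
For TV, the same method gives an exact answer for every $k$.

\begin{theorem}\label{thm:tv}
For every $k\ge0$, $\gamma_k^*(TV)$ is the unique root in $(1,\infty)$ of $\gamma^{k+1}(\gamma-1)=\gamma+1$. In particular, $\gamma_0^*(TV)=1+\sqrt2$.
\end{theorem}
\begin{proof}
The root is unique because $\gamma^{k+1}(\gamma-1)/(\gamma+1)$ increases from $0$ to $\infty$. Consider a $\gamma$-alternating chain of length $N=k+2$. The smaller distance at step $j+1$ is at least the larger distance at step $j$. Hence $\min(x_N,y_N)\ge\gamma^ky_1$. By the triangle inequality,
\[
(\gamma-1)\gamma^ky_1<|x_N-y_N|\le\E\phi(Q_0,Q_1)\le x_1+y_1<(1+1/\gamma)y_1 .
\]
So $\gamma$ is below the root, and Lemma~\ref{lem:test} gives the upper bound.

For the lower bound we use the construction of Chacon and Walsh~\cite{cw}. Let $Z$ be finitely supported, let $U(t)=\E|Z-t|$, and let $\ell$ be an affine function with slope in $(-1,1)$. The set $\{\ell>U\}$, if nonempty, is a bounded interval $(u,v)$. When $Z\in(u,v)$, move it randomly to $u$ or $v$ without changing its conditional mean, and call the result $Z'$. The function $\E|Z'-t|$ equals $U$ outside $(u,v)$ and is affine on $[u,v]$. It therefore equals $\max(U,\ell)$.

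Let $\gamma$ be below the root, and choose $\beta$ strictly between the two. Take $Q_0=0$, $Q_1=1+\beta$ and $Z_1=1$. For $j=2,\dots,N$, obtain $Z_j$ from $Z_{j-1}$ using the affine function whose values at $(Q_0,Q_1)$ are $(\beta^{j-1},\beta^j)$ for odd $j$ and $(\beta^j,\beta^{j-1})$ for even $j$. Its slope has absolute value $\beta^{j-1}(\beta-1)/(\beta+1)<1$. The prescribed values start from $(2x_1,2y_1)=(1,\beta)$ and are nondecreasing in $j$, so they equal $(2x_j,2y_j)$. Adding a constant to all the variables makes them nonnegative. The resulting chain is $\gamma$-alternating, and Lemma~\ref{lem:lower} applies.
\end{proof}

\section{Alternative Formulation: Hellinger Tests with Retractions}
Taking logarithms in Theorem~\ref{thm:tv} shows that $\gamma_k^*(TV)-1\sim(\ln k)/k$. For the Hellinger distance there is no logarithm. For $\gamma>1$, define
\[
\theta=\arctan\gamma-\frac\pi4,\qquad J=\left\lceil\frac{\ln(1+1/\gamma)}{\ln\gamma}\right\rceil,\qquad\omega_0=\arccos\frac{(\gamma+1)(1-\gamma^{-J})}{\sqrt{1+\gamma^2}},\qquad\kappa(\gamma)=J+\left\lceil\frac{\omega_0-\theta}{2\theta}\right\rceil .
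\]
This formula gives the number of retractions needed, to within one.

\begin{theorem}\label{thm:retract}
Let $\gamma>1$ and $k\ge0$. If $k\ge\kappa(\gamma)-1$, then $\gamma_k^*(H^2)\le\gamma$. If $k\le\kappa(\gamma)-3$, then $\gamma_k^*(H^2)>\gamma$. As $k\to\infty$,
\[
\gamma_k^*(H^2)=1+\frac{\pi/4+\ln2}{k}+O(k^{-2}).
\]
\end{theorem}

For example, $\kappa(1.88)=2$, so one retraction lowers the optimal factor from $3.38$ to at most $1.88$.

The proof converts the existence of chains into a problem in the plane. For $A\in[0,1]$, let
\[
K_A=\{(u,v)\in\mathbb R^2:\ 2au+2bv\le1+Aa^2+(1-A)b^2\ \text{ for all }a,b\ge0\}.
\]
For $0<A<1$, this is the convex region $u_+^2/A+v_+^2/(1-A)\le1$, where $u_+=\max(u,0)$. Let $e_j=(\gamma,-1)$ for odd $j$ and $e_j=(-1,\gamma)$ for even $j$. An \emph{$N$-step zigzag for $A$} is a sequence $P_0,\dots,P_N\in K_A$ with
\[
P_0=(0,0),\qquad P_N=(A,1-A),\qquad P_j-P_{j-1}=\lambda_je_j,\quad\lambda_j\ge0 .
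\]

\begin{lemma}\label{lem:dual}
For $d=H^2$, there is no $\gamma$-alternating chain of length $N$ if and only if there is an $N$-step zigzag for some $A\in[0,1]$.
\end{lemma}
\begin{proof}
Given a chain, put $g_j=e_j\cdot(x_j,y_j)$. The chain is $\gamma$-alternating exactly when every $g_j$ is negative. Let $\lambda_j\ge0$ satisfy $(\gamma-1)\sum_j\lambda_j=1$, and put $P_j=\sum_{l\le j}\lambda_le_l$. Then $P_N=(A,1-A)$ for some real $A$. By~\eqref{eq:xy} and summation by parts, with $s_{N+1}=0$,
\begin{equation}\label{eq:abel}
2\sum_{j=1}^N\lambda_jg_j=\E\Big[s_1^2+Aa^2+(1-A)b^2-2\sum_{j=1}^N(s_j-s_{j+1})\,P_j\cdot(a,b)\Big].
\end{equation}

Suppose that the $P_j$ form a zigzag. Where $s_1>0$, the definition of $K_A$ gives $2s_1P_j\cdot(a,b)\le s_1^2+Aa^2+(1-A)b^2$. Averaging over $j$ with the weights $(s_j-s_{j+1})/s_1$ shows that the integrand in~\eqref{eq:abel} is nonnegative. It is also nonnegative where $s_1=0$. So the $g_j$ cannot all be negative.

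Conversely, suppose that no chain is $\gamma$-alternating. The set of vectors $(g_1,\dots,g_N)$ is convex, since two chains can be mixed by an $\cF_1$-measurable coin, and it misses the open negative orthant. By the separating hyperplane theorem, there is a nonzero $\lambda\ge0$ with $\sum_j\lambda_jg_j\ge0$ for every chain. Scale $\lambda$ as above. Apply~\eqref{eq:abel} with constants $Q_0=a^2$ and $Q_1=b^2$, and with $Z_1=\dots=Z_j=1$ and $Z_{j+1}=\dots=Z_N=W_M$. Letting $M\to\infty$ gives
\[
2P_j\cdot(a,b)\le1+Aa^2+(1-A)b^2\qquad\text{for all }a,b\ge0 .
\]
Taking $a$ or $b$ large shows that $0\le A\le1$, and hence $P_j\in K_A$.
\end{proof}

By Lemmas~\ref{lem:test}, \ref{lem:lower} and~\ref{lem:dual}, $\gamma_k^*(H^2)$ is exactly the infimum of the $\gamma$ that admit a $(k+2)$-step zigzag. It remains to count steps.

\begin{lemma}\label{lem:count}
The shortest zigzag for $A=1/2$ has $\kappa(\gamma)+1$ steps. Every zigzag, for any $A$, has at least $\kappa(\gamma)$ steps.
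\end{lemma}
\begin{proof}
We first deduce the second claim from the first. Let $P_0,\dots,P_N$ be a zigzag for $A$, and set $P_{-1}=P_0$ and $P_{N+1}=P_N$. Let $\bar P_j\in K_{1-A}$ be $P_j$ with its coordinates swapped. Averaging the defining inequalities shows that $(P_j+\bar P_{j-1})/2\in K_{1/2}$ for $0\le j\le N+1$. Since swapping the coordinates of $e_{j-1}$ gives $e_j$, these points form an $(N+1)$-step zigzag for $1/2$.

Now let $A=1/2$ and scale the plane by $\sqrt2$. The region becomes $K=\{u_+^2+v_+^2\le1\}$. Use the coordinates $\xi=\gamma u+v$ and $\eta=u+\gamma v$. Odd steps increase $\xi$ and fix $\eta$, and even steps do the opposite. The region is symmetric in $\xi$ and $\eta$, and the path runs from $(0,0)$ to $(t,t)$, where $t=(\gamma+1)/\sqrt2$. With $R=\sqrt{1+\gamma^2}$, we have
\[
1=R\cos(\pi/4+\theta),\qquad\gamma=R\cos(\pi/4-\theta),\qquad t=R\cos\theta .
\]

For $0\le\eta\le t$, let $F(\eta)$ be the largest $\xi\le t$ for which the point with coordinates $(\xi,\eta)$ lies in $K$. The segment from $(0,0)$ to $(t,t)$ lies in $K$, so $F(\eta)\ge\eta$. If $\eta\le1$, increasing $\xi$ takes us out of $K$ through the half-line $u=1$, $v\le0$. If $\eta=R\cos\omega$ with $\theta\le\omega\le\pi/4+\theta$, we leave through the point of the unit circle at angle $\pi/4+\theta-\omega$, where $\xi=R\cos(\omega-2\theta)$. Therefore
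\[
F(\eta)=\min\Big\{t,\ \gamma+\frac{\eta-1}{\gamma}\Big\}\quad(0\le\eta\le1),\qquad F(R\cos\omega)=R\cos\big(\max\{\theta,\ \omega-2\theta\}\big)\quad(\theta\le\omega\le\tfrac\pi4+\theta).
\]
In particular, $F$ is nondecreasing.

Let $\zeta_j$ be the value after step $j$ of the coordinate that this step moves, and let $\zeta_0=0$. The coordinates of $P_j$ are $\zeta_j$ and $\zeta_{j-1}$ in some order. So $\zeta_j\le F(\zeta_{j-1})$, and an $N$-step zigzag ends with $\zeta_{N-1}=\zeta_N=t$. The choice $\zeta_j=F(\zeta_{j-1})$ is admissible, and it is optimal because $F$ is nondecreasing. The least value of $N-1$ is thus the number of iterations of $F$ that take $0$ to $t$.

While they are below $1$, the iterates equal $(\gamma+1)(1-\gamma^{-j})$. This expression first reaches or exceeds $1$ at $j=J$, where its value is $R\cos\omega_0\in[1,\gamma)$. Hence $\pi/4-\theta<\omega_0\le\pi/4+\theta$, and the $J$th iterate is $R\cos(\max\{\theta,\omega_0\})$. Each further iteration lowers the angle by $2\theta$, until it reaches $\theta$. This takes $\lceil(\omega_0-\theta)/(2\theta)\rceil$ iterations, which is $0$ when $0<\omega_0\le\theta$. The total is $\kappa(\gamma)$.
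\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:retract}]
If $k+2\ge\kappa(\gamma)+1$, there is a $(k+2)$-step zigzag, since steps of length zero are allowed. Lemmas~\ref{lem:dual} and~\ref{lem:test} then give $\gamma_k^*\le\gamma$. If $k+2<\kappa(\gamma)$, there is no such zigzag, so there is a $\gamma$-alternating chain of length $k+2$. It is also alternating for a slightly larger factor, and Lemma~\ref{lem:lower} gives $\gamma_k^*>\gamma$.

Finally, let $s=\ln\gamma\to0$. Then $J=(\ln2)/s+O(1)$, $2\theta=s+O(s^3)$ and $\omega_0=\pi/4+O(s)$. Thus $\kappa(\gamma)=(\pi/4+\ln2)/s+O(1)$. The two bounds give $\ln\gamma_k^*=(\pi/4+\ln2)/(k+O(1))$, and the expansion follows.
\end{proof}

\section{Discussion}
For the Hellinger distance, optional stopping lowers the slack factor of the known hard pair from $3.41$ to $2.35$, but the worst case remains at $\tau^2\approx3.38$. A single retraction then brings every pair below $2$. Several questions remain. For $k\ge1$, we have described $\gamma_k^*(H^2)$ exactly through zigzags, but our closed formula locates it only to within one retraction. Lemmas~\ref{lem:test} and~\ref{lem:lower} also reduce $\gamma_k^*(\chi^2)$ to a question about chains, which we have solved only for $k=0$. Finally, Proposition~\ref{prop:price} shows that the term $B$ in~\eqref{eq:time} cannot be bounded uniformly in $p$ when $\gamma<2+\sqrt2$, and we have not determined its best dependence on $p$.

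\begin{thebibliography}{99}
\bibitem{wald} A. Wald, ``Sequential tests of statistical hypotheses,'' \emph{Ann. Math. Statist.}, vol. 16, pp. 117--186, 1945.
\bibitem{huber} P. J. Huber, ``A robust version of the probability ratio test,'' \emph{Ann. Math. Statist.}, vol. 36, pp. 1753--1758, 1965.
\bibitem{dl} L. Devroye and G. Lugosi, \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem{bkm} O. Bousquet, D. Kane, and S. Moran, ``The optimal approximation factor in density estimation,'' in \emph{Conference on Learning Theory}, pp. 318--341, 2019.
\bibitem{aacs} A. Aamand, M. Aliakbarpour, J. Y. Chen, and S. Silwal, ``How fast can you find a good hypothesis?'' arXiv:2509.03734, 2025.
\bibitem{baraud} Y. Baraud, ``Estimator selection with respect to Hellinger-type risks,'' \emph{Probab. Theory Related Fields}, vol. 151, pp. 353--401, 2011.
\bibitem{suresh} A. T. Suresh, ``Robust hypothesis testing and distribution estimation in Hellinger distance,'' in \emph{International Conference on Artificial Intelligence and Statistics}, pp. 2962--2970, 2021.
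\bibitem{mbs} E. Modak, S. Balakrishnan, and A. T. Suresh, ``On robust hypothesis testing with respect to the Hellinger distance,'' arXiv:2510.16750, 2025.
\bibitem{hw} W. Hoeffding and J. Wolfowitz, ``Distinguishability of sets of distributions,'' \emph{Ann. Math. Statist.}, vol. 29, pp. 700--718, 1958.
\bibitem{gk} K. Genin and K. T. Kelly, ``The topology of statistical verifiability,'' in \emph{Proc. TARK}, 2017. arXiv:1707.09378.
\bibitem{boeken} P. Boeken, E. Skapinakis, K. Genin, and J. M. Mooij, ``Topological criteria for hypothesis testing with finite-precision measurements,'' arXiv:2601.13946, 2026.
\bibitem{rr} A. Ram and A. Ramdas, ``Power one sequential tests exist for weakly compact $\mathcal P$ against $\mathcal P^c$,'' arXiv:2604.03218, 2026.
\bibitem{ramdas} A. Ramdas, ``A complete characterization of sequential testability and change detectability in i.i.d. models,'' arXiv:2609.05752, 2026.
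\bibitem{sr} A. Saha and A. Ramdas, ``Beyond least-favorable distribution pairs: asymptotically instance-optimal robust hypothesis testing,'' arXiv:2611.02130, 2026.
\bibitem{dp} A. Dembo and Y. Peres, ``A topological criterion for hypothesis testing,'' \emph{Ann. Statist.}, vol. 22, pp. 106--117, 1994.
\bibitem{putnam} H. Putnam, ``Trial and error predicates and the solution to a problem of Mostowski,'' \emph{J. Symbolic Logic}, vol. 30, pp. 49--57, 1965.
\bibitem{agrawal} R. Agrawal, ``Finite-sample concentration of the multinomial in relative entropy,'' \emph{IEEE Trans. Inf. Theory}, 2020. arXiv:1904.02291.
\bibitem{cw} R. V. Chacon and J. B. Walsh, ``One-dimensional potential embedding,'' in \emph{S\'eminaire de Probabilit\'es X}, pp. 19--23, Springer, 1976.
\end{thebibliography}
\end{document}
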